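# Honest and Optimal Confidence Intervals for Temporal Motif Counts in Arbitrary Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal motif counts are often estimated by sampling each edge of a graph stream with probability $p$ and listing the motif instances that contain it. The existing normal confidence interval requires that no edge lie in too many instances, and without this condition its coverage can fall to $p$. We show that the same sample supports valid inference with no condition on the stream, and we determine the optimal precision. For every motif with $l\ge2$ edges, we construct an interval with finite-sample coverage on all streams. Its expected length is at most $1+\varepsilon$ times that of the normal interval with known variance, plus $O(p^{-l})$. It is also at most a constant times
$$\Big(\frac1p\sum_i\min\{\eta_i,\,p^{-(l-1)}\}^2\Big)^{1/2}+p^{-l},$$
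where $\eta_i$ is the number of instances containing edge $i$. A matching lower bound holds for every motif and every sequence of bounds on the $\eta_i$, even under adaptive sampling. We solve the same problem for counts of instances that carry an arbitrary mark. There we also find the exact minimax ratio of mean squared error to count, namely $((1-p)/p)^l$.

## 1. Introduction

Records of messages, payments and network traffic form graph streams, that is, sequences of timestamped interactions between pairs of vertices. A standard summary of such a stream is the number of occurrences of a temporal motif, a small pattern whose edges appear in a given order within a short time [13]. Exact counting is expensive, so the count is usually estimated from a sample. The estimate then needs a reliable statement of its error.

Real streams make this difficult, because a few edges may take part in a large share of all occurrences. For an ordinary population total the difficulty cannot be overcome. One unsampled unit can be arbitrarily large, so no useful confidence interval is valid for all populations. This is the finite-population form of the Bahadur–Savage phenomenon [1].

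Motif counts escape this obstruction. Each occurrence has several edges, so an influential edge that is not sampled can still be seen from its partners. We use this fact to build intervals that are valid on every stream and have optimal length.

### 1.1. Related Work

Sampling estimators for temporal motifs select either time windows [12, 14] or edges [17]. Zhu and Kolaczyk [18] developed inference for the edge sampling estimator of Wang et al. [17]. They proved a central limit theorem under a Lyapunov condition. They obtained asymptotic confidence intervals when local counts are bounded and the total count is large, and they also treated a Poisson stream model. They observed undercoverage on real data at low sampling rates and asked about more general, bursty streams.

The problem is a hypergraph version of estimating a graph total from star sampling [8]. The closest result is due to Klusowski and Wu [11], whose edge counting problem corresponds to our marked counts with $l=2$. They found the minimax rate in terms of the count and the maximum degree, and they studied adaptation to that degree. They also found weights that cancel all covariances, and our estimator (3.1) extends those weights to every $l$. We go further in three ways, even for $l=2$: we obtain the exact minimax constant, the optimal rate for each degree sequence, and intervals that attain this rate while remaining valid on all inputs. Normal approximation under induced subgraph sampling is studied in [2].

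Several of our tools come from sublinear algorithms. Feige [7] showed that degrees alone determine an edge count only within a factor of two. Goldreich and Ron [10] removed this factor with neighbor queries, and used a hidden clique for their lower bound. Sharing an occurrence among its light members is an idea of Eden et al. [5]. Tětek and Thorup [16] find heavy vertices through sampled neighbors and prove near-optimal worst-case bounds for edge counting. Recent algorithms check advice on arboricity [6] or count hyperedges of arbitrary size [3]. These works design query strategies that reach a prescribed relative error. Our question is what can be certified from a given Bernoulli sample.

### 1.2. Our Contributions and Paper Outline

Our main results are Theorems 3.4 and 3.5. Together they determine, up to constants, the shortest possible length of an interval that is valid on all streams, for every profile of local counts. One procedure attains this length for all profiles at once. The answer is the usual standard error with local counts truncated at $p^{-(l-1)}$, plus an unavoidable term $p^{-l}$. Along the way we give an estimator whose variance depends only on the count. It is consistent on every stream with infinitely many instances, and it is exactly minimax for marked counts.

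Section 2 fixes notation and Section 3 states the results. Section 4 works through examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Background

### 2.1. Notation and Definitions

**Definition 2.1 (Temporal graph, motif and instance [12, 13]).** A temporal graph, or stream, is a sequence $T_m=((e_i,t_i))_{i\le m}$ of directed edges without loops, with $t_1<\dots<t_m$. Edges may repeat. A temporal motif $H$ is an ordered list of $l$ directed edges forming a connected multigraph, together with a duration $\delta>0$. An $l$-subset $A\subseteq[m]$ is an *instance* of $H$ if its edges, in time order, agree with $H$ up to a bijection of vertices and span a time less than $\delta$.

We assume $l\ge2$ throughout. An isolated edge, one that shares no vertex with another edge, therefore lies in no instance.

**Definition 2.2 (Plain and marked counts).** For the *plain* count, let $\mathcal I$ be the family of all instances. For a *marked* count, let $\mathcal I$ be an arbitrary subfamily. In both cases put
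$$C=|\mathcal I|,\qquad \eta_i=|\{A\in\mathcal I:i\in A\}|.$$
The sorted local counts $\eta_{(1)}\ge\dots\ge\eta_{(m)}$ form the *profile*.

The plain count is the target in [17, 18]. Marks describe properties that are learned only by inspecting an instance, such as whether a cycle of payments was fraudulent.

**Definition 2.3 (Burst).** A *burst of order $d$* consists of $d$ copies of the first edge of $H$, then $d$ copies of the second, and so on. It uses its own vertices and spans a time less than $\delta$. The copies of one edge form a *part*.

Each transversal of the $l$ parts is an instance. So a burst of order $d$ holds $c_d\ge d^l$ instances, where $c_d$ depends only on $H$ and $d$. Its local counts are at most $(ld)^{l-1}$, and they equal $1$ when $d=1$.

### 2.2. Temporal Motif Estimation under Edge Sampling

Edge $i$ is sampled when $\omega_i=1$, where the $\omega_i$ are independent Bernoulli$(p)$ variables. For each sampled edge we observe the members of $\mathcal I$ that contain it. We also know $m$ and the index, endpoints and timestamp of every sampled or listed edge. These lists are what the backtracking step of [17] produces in order to compute $\eta_i$. Procedures may use auxiliary randomness.

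Write $q=(1-p)/p$. The Horvitz–Thompson estimator of [17, 18] and its variance are
$$\hat C=\frac1{pl}\sum_i\omega_i\eta_i,\qquad \sigma^2=\frac q{l^2}\sum_i\eta_i^2 .$$
The interval of [18] is $\hat C\pm z\hat\sigma$, where $\hat\sigma^2=q(pl^2)^{-1}\sum_i\omega_i\eta_i^2$ and $z=\Phi^{-1}(1-\alpha/2)$.

An interval $I$ is *honest* if $P(C\in I)\ge1-\alpha$ for every stream and, in the marked case, every marking. We write $|I|$ for its length.

### 2.3. Asymptotic Notation

The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $l$ and on $\alpha$, $\varepsilon$ and the tuning constants, where these appear. They never depend on $p$, $m$, $\delta$ or the stream. We write $x\asymp y$ when $x/y$ is bounded above and below by positive constants, and $x^+=\max\{x,0\}$.

## 3. Main results

### 3.1. Consistency and Exact Minimax Risk for Deterministic Graph Streams

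Let $N_j$ be the number of members of $\mathcal I$ with exactly $j$ sampled edges. It is observed for $j\ge1$. Define
$$\check C=\sum_{j=1}^l\big(1-(-q)^j\big)N_j. \tag{3.1}$$

**Theorem 3.1 (Known variance and consistency).** *Let $p\in(0,1)$. For every plain or marked count,*
$$E\check C=C,\qquad \operatorname{var}\check C=q^lC .$$
*Hence $\{x\ge0:(\check C-x)^2\le q^lx/\alpha\}$ is an honest interval.*

*For an infinite stream, let $C_m$ and $\check C_m$ refer to its first $m$ edges. With probability at least $1-\alpha$,*
$$|\check C_m-C_m|\le(1+\log C_m)\sqrt{2q^lC_m/\alpha}\qquad\text{for all } m \text{ with } C_m\ge1. \tag{3.2}$$
*In particular, $\check C_m/C_m\to1$ almost surely whenever $C_m\to\infty$.*

**Theorem 3.2 (Exact minimax risk).** *Fix any motif and any $p\in(0,1)$. Suppose an estimator $\bar C$ satisfies $E(\bar C-C)^2\le\kappa C+\kappa_0$ for all marked counts, with $\kappa,\kappa_0<\infty$. Then $\kappa\ge q^l$. Consequently*
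$$\inf_{\bar C}\ \sup\ \frac{E(\bar C-C)^2}{\max\{C,1\}}=\Big(\frac{1-p}{p}\Big)^l,$$
*where the supremum is over all streams and markings, and $\check C$ attains the infimum.*

The proofs are in Appendices A and B.

*Remark.* Some information beyond the sampled edges and their local counts is necessary. Let $H$ be the directed three-edge path traversed in time order, with $\delta=10$. For $i\le n$, take edges $(x_3,w_i)$ at times in $(10,10.5)$ and $(w_i,x_4)$ at times in $(16,16.5)$. Complete the stream in one of two ways:

1. Add $(x_2,x_3)$ at time 8 and isolated edges at times 2, 23 and 24. Then $C=n$.
2. Add $(x_1,x_2),(x_2,x_3),(x_4,x_5),(x_5,x_6)$ at times 2, 3, 23 and 24. Then $C=2n$.

Each of the $2n$ common edges has local count 1 in both streams. With probability $(1-p)^4$ no other edge is sampled, so no estimator based on these data alone is consistent for both.

### 3.2. Adaptive Honest Confidence Intervals

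The variance $q^lC$ can be much larger than $\sigma^2$ when local counts are small. We now improve on both. Put $b=p^{-(l-1)}$ and define
$$\sigma_*^2=\frac1p\sum_i\min\{\eta_i,b\}^2,\qquad
\sigma_\circ^2=\sigma_*^2+p^{-l}\sum_{i:\,\eta_{(i)}>b}\min\{\eta_{(i)},\,i^{\,l-1}\}. \tag{3.3}$$
These will be the optimal scales for plain and marked counts, respectively. Both are nondecreasing in the profile, and $\sigma_*^2\le\sigma_\circ^2\le2lp^{-l}C$.

Let $p\le1/2$ and fix a tuning constant $\gamma\in(0,1/8]$. The estimators are built in three steps.

**Step 1: split the sample.** Put $r=\gamma p$ and define $s$ by $(1-r)^4(1-s)=1-p$. For each sampled edge, draw $(\omega_i^{(1)},\dots,\omega_i^{(4)},\omega_i')$ from the product Bernoulli law with parameters $(r,r,r,r,s)$, conditioned to be nonzero. For other edges set this vector to zero. This gives four independent pilot samples of rate $r$ and an independent main sample of rate $s$. Write $q_s=(1-s)/s$.

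**Step 2: flag heavy edges.** For every edge, sampled or not, and for $h=1,\dots,4$, let
$$\hat\eta_i^{(h)}=\sum_{A\in\mathcal I,\ A\ni i}\Big(1-\prod_{j\in A\setminus\{i\}}\big(1-\omega_j^{(h)}/r\big)\Big).$$
Only listed instances contribute to this sum. Put $\beta=r^{-(l-1)}$, and independently draw $\tau$ uniformly from $\{\beta\gamma^{-2j}:1\le j\le\lceil1/\gamma\rceil\}$. The flagged set is
$$R=\{i:\max_h\hat\eta_i^{(h)}>\tau\}.$$

**Step 3: move weight to the unflagged edges.** Let $C_R=|\{A\in\mathcal I:A\subseteq R\}|$. Put $u_i=0$ for $i\in R$, and
$$u_i=\sum_{A\in\mathcal I,\ A\ni i}\frac1{|A\setminus R|}\qquad\text{for } i\notin R .$$
Then $C=C_R+\sum_iu_i$, and $u_i$ is known for each sampled edge. Define
$$\tilde C_*=C_R+\frac1s\sum_i\omega_i'u_i,\qquad
\tilde C_\circ=\check C_R+\frac1s\sum_i\omega_i'u_i,$$
where
$$\check C_R=\sum_{A\in\mathcal I,\ A\subseteq R}\Big(1-\prod_{i\in A}(1-\omega_i'/s)\Big).$$

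Every flagged edge appears in a listed instance, so its endpoints and timestamp are known. For the plain count, $C_R$ can therefore be found by exact counting inside $R$, and $\tilde C_*$ is a function of the data. The estimator $\tilde C_\circ$ applies to both plain and marked counts. It needs only a bounded number of passes over the lists.

Below, $\bullet$ stands for $*$ (plain counts) or $\circ$ (plain or marked counts).

**Theorem 3.3 (Adaptive estimation).** *For every $\varepsilon>0$ there is $\gamma=\gamma(l,\varepsilon)$ such that, for every stream and every $p\le1/2$, the estimator $\tilde C_\bullet$ is unbiased and*
$$\operatorname{var}\tilde C_\bullet\le\min\{(1+\varepsilon)\sigma^2,\ K\sigma_\bullet^2\}.$$

To form intervals, let
$$\hat v^2=\frac{q_s}s\sum_i\omega_i'u_i^2,\qquad \hat\sigma_*^2=\frac1{p^2}\sum_i\omega_i\min\{\eta_i,b\}^2 .$$
For constants $\varepsilon_0,\theta,K_0>0$, put $I_\bullet=[\tilde C_\bullet-W_\bullet,\ \tilde C_\bullet+W_\bullet]$, where
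$$W_*=(1+\varepsilon_0)z\hat v+\varepsilon_0\hat\sigma_*+K_0p^{-l},\qquad
W_\circ=W_*+\big(q_s^l\check C_R^+/\theta\big)^{1/2}+q_s^l/\theta .$$

**Theorem 3.4 (Honest adaptive intervals).** *Let $\alpha\in(0,1)$ and $\varepsilon>0$. The constants $\gamma,\varepsilon_0,\theta,K_0$ can be chosen, depending only on $(l,\alpha,\varepsilon)$, so that for every stream and every $p\le1/2$,*
$$P(C\in I_\bullet)\ge1-\alpha$$
*and*
$$E|I_\bullet|\le\min\{(1+\varepsilon)\,2z\sigma,\ K\sigma_\bullet\}+Kp^{-l}.$$

The proofs are in Appendices C and D.

Since $\sigma^2\ge qC/l$, the term $Kp^{-l}$ is negligible compared with $\sigma$ whenever $p$ is fixed and $C\to\infty$. Under the assumptions of [18], validity on all streams thus costs an arbitrarily small fraction of the length asymptotically. When heavy edges are present, the new interval can be shorter than $2z\sigma$ by an unbounded factor.

### 3.3. Optimality for Every Profile

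Let $a=(a_1\ge\dots\ge a_m)$ be nonnegative integers. Let $\mathcal T_*(a)$ be the class of $m$-edge streams whose plain profile satisfies $\eta_{(i)}\le a_i$ for all $i$. Let $\mathcal T_\circ(a)$ be the corresponding class of marked streams. Write $\sigma_\bullet(a)$ for (3.3) evaluated at $a$.

**Theorem 3.5 (Lower bounds).** *Let $\alpha<1/2$ and $p\le1/2$. For every motif and every $a$, the following hold.*

1. *Every interval with coverage at least $1-\alpha$ on $\mathcal T_\bullet(a)$ satisfies*
$$\sup_{\mathcal T_\bullet(a)}E|I|\ge c\,\sigma_\bullet(a)-Kp^{-l}.$$
*A bound of the same form holds for the maximal root mean squared error of any estimator.*

2. *If $m\ge1/p$, every honest interval satisfies*
$$1+\sup_{\mathcal T_\bullet(a)}E|I|\ge c\,\big(\sigma_\bullet(a)+p^{-l}\big).$$

3. *For plain counts and $p\le1/(8l)$, both statements also hold for procedures that choose at most $pm$ edge indices adaptively and receive the same information about each chosen edge.*

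The proof is in Appendix E. Theorems 3.4 and 3.5 give, for every $a$ with $m\ge1/p$,
$$1+\inf_{I\text{ honest}}\ \sup_{\mathcal T_\bullet(a)}E|I|\ \asymp\ \sigma_\bullet(a)+p^{-l}.$$
The interval $I_\bullet$ attains this order without knowing $a$. By part 1, knowing $a$ would not improve the order once $\sigma_\bullet(a)$ exceeds a large multiple of $p^{-l}$.

### 3.4. Stochastic Graph Streams

**Corollary 3.6.** *Let the stream and its marks have any distribution, independent of the sampling, and let $p\le1/2$. Then $I_\bullet$ covers the realized count with probability at least $1-\alpha$. Along any sequence with $p^lC\to\infty$ in probability, $\tilde C_\bullet/C\to1$ and $|I_\bullet|/C\to0$ in probability.*

This follows by conditioning on the stream and applying Markov's inequality, using $\sigma_\bullet^2\le2lp^{-l}C$. It gives valid inference for the inhomogeneous and correlated point process models raised in [18], and for growing vertex sets.

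## 4. Numerical Illustration

The values below are calculated from the formulas above, without simulation.

### 4.1. Examples

*One heavy edge.* Let $H$ be the cyclic triangle. Within one window, take an edge $(x,y)$, then $n$ edges $(y,w_i)$, then $n$ edges $(w_i,x)$. Thus $C=n$. If the first edge is missed, $\hat C$ is close to $2n/3$ and $\hat\sigma$ has order $\sqrt n$. If it is sampled, $(\hat C-C)/\hat\sigma\to\sqrt{1-p}$. So the coverage of the nominal 95% normal interval tends to $p$ as $n\to\infty$. The true $\sigma$ has order $n/\sqrt p$. Both of our intervals are valid and have expected length $O(\sqrt{n/p}+p^{-3})$.

*Power-law profiles.* Suppose $\eta_{(i)}\asymp(m/i)^{1/\nu}$ for a fixed $\nu\in(1,2)$, and $b\le m^{1/\nu}$. Then $\sigma^2\asymp m^{2/\nu}/p$, while $\sigma_*^2\asymp\sigma_\circ^2\asymp mb^{2-\nu}/p$. For fixed $p$, the error falls from order $m^{1/\nu}$ to order $\sqrt m$.

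### 4.2. Application

The messaging network studied in [18] contains 9850 cyclic triangles. This number alone determines the standard error of $\check C$. For comparison, a burst of order 22 has only 66 edges but holds at least 10648 triangles.

| $p$ | 0.01 | 0.03 | 0.05 | 0.1 | 0.2 |
|---|---|---|---|---|---|
| Relative standard error of $\check C$ | 9.93 | 1.85 | 0.83 | 0.27 | 0.08 |
| Probability of missing the burst | 0.52 | 0.13 | 0.034 | 0.001 | $<10^{-6}$ |

At the two lowest rates, a burst that would double the count is missed with probability well above 5%. The term $p^{-l}$ accounts for this possibility.

## 5. Discussion

Edge sampling supports finite-sample inference for temporal motif counts on every stream. The optimal length is determined, up to constants, by the profile of local counts. Theorem 3.1 and the results for $\tilde C_\circ$ and $I_\circ$ use only that $\mathcal I$ is a family of $l$-sets. They therefore apply to star sampling of any uniform hypergraph.

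Three limitations remain. First, the constants in Theorems 3.3 and 3.4 are large, mainly because of the random threshold, and we have not optimized them. The interval of Theorem 3.1 is fully explicit. Second, optimality is over each class $\mathcal T_\bullet(a)$, and a particular stream with further structure may allow a shorter interval. Third, the lower bounds use repeated interactions. If each pair is known to interact only a bounded number of times per window, the optimal length may be smaller and may depend on the shape of $H$.

## Appendix A. Proof of Theorem 3.1

Let $\xi_i=1-\omega_i/p$ and $\xi_A=\prod_{i\in A}\xi_i$. The variable $\xi_i$ equals $-q$ if edge $i$ is sampled and $1$ otherwise. Hence
$$\check C=\sum_{A\in\mathcal I}(1-\xi_A),\qquad C-\check C=\sum_{A\in\mathcal I}\xi_A .$$
The $\xi_i$ are independent, with mean 0 and variance $q$. For nonempty sets $A\ne A'$, it follows that
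$$E\xi_A=0,\qquad E\xi_A\xi_{A'}=0,\qquad E\xi_A^2=q^{|A|}. \tag{A.1}$$
This gives the mean and variance. Chebyshev's inequality gives the interval.

For an infinite stream, $M_m=C_m-\check C_m$ is a martingale in $m$, because its increment is $\xi_m$ times a function of $\xi_1,\dots,\xi_{m-1}$. By (A.1), the increment has variance $q^l(C_m-C_{m-1})$. The Hájek–Rényi–Chow inequality [4] states that, for a square-integrable martingale started at zero and positive nondecreasing $x_m$,
$$P(|M_m|\ge x_m\text{ for some }m)\le\sum_m\frac{E(M_m-M_{m-1})^2}{x_m^2}.$$
Start at the first $m$ with $C_m\ge1$, and let $x_m$ be the right side of (3.2). The sum is at most
$$\frac\alpha2\sum_{n\ge1}\frac1{n(1+\log n)^2}\le\frac\alpha2\Big(1+\int_1^\infty\frac{dx}{x(1+\log x)^2}\Big)=\alpha .$$
This proves (3.2). Since $\alpha$ is arbitrary, almost sure consistency follows. ∎

## Appendix B. Proof of Theorem 3.2

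We use an argument of van Trees type [9], in a direction that depends on the sample.

*The prior.* Take a burst of order $n$. In this proof, $A$ ranges over its $n^l$ transversals. The set $B$ ranges over the proper subsets of transversals, including the empty set. There are $O(n^{l-1})$ such sets.

Fix $\rho\in(0,1/2)$. Let $w$ be a symmetric, continuously differentiable density supported on $[-2^{-l}\rho,2^{-l}\rho]$ with finite Fisher information. A rescaled squared cosine will do. Draw $g_B$ independently from $w$, and put
$$\pi_A=\rho\Big(1+\sum_{B\subsetneq A}g_B\Big)\in[\rho(1-\rho),\,2\rho].$$
Given $g$, draw independent $f_A\sim\text{Bernoulli}(\pi_A)$ and set $\mathcal I=\{A:f_A=1\}$. Then $EC=\rho n^l$.

*The test variable.* By Jensen's inequality we may assume that $\bar C$ is not randomized, so that $F=C-\bar C$ is a function of $(f,\omega)$. Put $\chi_i=(p-\omega_i)/(1-p)$, and let $\chi_B=\prod_{i\in B}\chi_i$, with $\chi_A$ defined likewise. Then
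$$E\chi_i^2=1/q,\qquad \sum_{B\subseteq A}\chi_B=\prod_{i\in A}(1+\chi_i)=\prod_{i\in A}\frac{1-\omega_i}{1-p}, \tag{B.1}$$
where the sum includes $B=A$. Define
$$Z=\rho\sum_A\chi_A\frac{f_A-\pi_A}{\pi_A(1-\pi_A)}-\sum_B\chi_B\frac{w'(g_B)}{w(g_B)} .$$

The conditional mean $E[F\mid g,\omega]$ is a multilinear polynomial in the $\pi_A$. Its derivative in $\pi_A$ is
$$D_A=E\Big[F\,\frac{f_A-\pi_A}{\pi_A(1-\pi_A)}\ \Big|\ g,\omega\Big].$$
If $A$ has no sampled edge, then $\bar C$ does not depend on $f_A$, so $D_A=1$. Integration by parts in $g_B$ gives
$$E\Big[-F\,\frac{w'(g_B)}{w(g_B)}\ \Big|\ \omega\Big]=\rho\sum_{A\supset B}E[D_A\mid\omega].$$
Combining these identities with (B.1),
$$E[FZ\mid\omega]=\rho\sum_AE[D_A\mid\omega]\prod_{i\in A}\frac{1-\omega_i}{1-p}=\rho\sum_A\prod_{i\in A}\frac{1-\omega_i}{1-p}.$$
The last step holds because the product vanishes whenever $A$ has a sampled edge. Thus $E[FZ]=\rho n^l$.

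*Conclusion.* Given $\omega$, the summands of $Z$ are orthogonal. Indeed, those in the first sum are independent and centered given $g$, and those in the second are independent centered functions of $g$. For fixed $\rho$ and $p$, therefore,
$$EZ^2\le\frac{\rho n^lq^{-l}}{(1-\rho)(1-2\rho)}+O(n^{l-1}).$$
By the Cauchy–Schwarz inequality,
$$\kappa\rho n^l+\kappa_0\ge EF^2\ge\frac{(E[FZ])^2}{EZ^2}\ge(1-o(1))(1-\rho)(1-2\rho)\,q^l\rho n^l .$$
Let $n\to\infty$ and then $\rho\to0$ to obtain $\kappa\ge q^l$. The minimax identity follows from $\max\{C,1\}\le C+1$ and Theorem 3.1. ∎

## Appendix C. Proof of Theorem 3.3

The definition of $s$ gives $(1-4\gamma)p\le s\le p$ and $1-s\le(1-p)/(1-4\gamma)$. Hence
$$s\ge p/2,\qquad q_s\le2/p,\qquad q_s\le(1-4\gamma)^{-2}q .$$
Also $b\le\beta\le\gamma^2\tau$ and $\tau\le Kb$. Put $v^2=q_s\sum_iu_i^2$.

**Lemma C.1.** *The following bounds hold:*
$$Eu_i^k\le K\min\{\eta_i,b\}^k\qquad(k=2,4), \tag{C.1}$$
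$$Ev^2\le(1+6\gamma l^3)(1-4\gamma)^{-2}\sigma^2, \tag{C.2}$$
$$q_s^l\,EC_R\le\min\{2^{l+2}l^2\gamma^2\sigma^2,\ 2^l\sigma_\circ^2\}. \tag{C.3}$$

*Proof.* The sets $A\setminus\{i\}$ with $i\in A\in\mathcal I$ are distinct and have size $l-1$. By (A.1) at rate $r$, each $\hat\eta_i^{(h)}$ has mean $\eta_i$ and variance at most $\beta\eta_i$. The four pilots are independent, so Chebyshev's inequality gives
$$P(i\in R\mid\tau)\le16\beta\eta_i/\tau^2\le\gamma\qquad\text{if }\eta_i\le\tau/2, \tag{C.4}$$
$$P(i\notin R\mid\tau)\le(4\beta/\eta_i)^4\le\gamma\qquad\text{if }\eta_i\ge2\tau. \tag{C.5}$$

*Proof of (C.1).* We have $u_i\le\eta_i\mathbf 1\{i\notin R\}$. If $\eta_i<2\tau$, then $\eta_i\le K\min\{\eta_i,b\}$. Otherwise $\eta_i\ge b$, and (C.5) gives $E[u_i^k\mid\tau]\le(4\beta)^k\le Kb^k$.

*Proof of (C.2).* We first show that, for all $i\neq j$,
$$\eta_i\,P(i\notin R,\ j\in R)\le2\gamma\eta_i+\gamma\eta_j. \tag{C.6}$$
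This is clear if $\eta_i\le\gamma\eta_j$, so suppose $\eta_j<\eta_i/\gamma$. If $\tau\le\eta_i/2$ or $\tau\ge2\eta_j$, the event has conditional probability at most $\gamma$, by (C.5) or (C.4). Any other value of $\tau$ lies in $(\eta_i/2,\,2\eta_i/\gamma)$. The endpoints of this interval have ratio $4/\gamma<\gamma^{-2}$, so it contains at most one point of the grid. That point has probability at most $\gamma$, which proves (C.6).

For $i\notin R$, let $y_i$ be the number of members of $\mathcal I$ that contain $i$ and meet $R$. Put $y_i=0$ for $i\in R$. Then $u_i\le\eta_i/l+y_i$ and $y_i\le\eta_i$, so $u_i^2\le\eta_i^2/l^2+2\eta_iy_i$. By (C.6),
$$E\sum_i\eta_iy_i\le\sum_{A\in\mathcal I}\ \sum_{i,j\in A,\ i\ne j}(2\gamma\eta_i+\gamma\eta_j)=3\gamma(l-1)\sum_i\eta_i^2 .$$
Thus $E\sum_iu_i^2\le(1+6\gamma l^3)\,l^{-2}\sum_i\eta_i^2$, and (C.2) follows.

*Proof of (C.3).* We have $P(i\in R\mid\tau)\le2\eta_i/\tau\le2\gamma^2\eta_i/b$. This follows from (C.4) when $\eta_i\le\tau/2$ and is trivial otherwise. With $\eta_A=\min_{i\in A}\eta_i$, we obtain
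$$q_s^l\,EC_R\le2^lp^{-l}\sum_{A\in\mathcal I}\min\{1,\ 2\gamma^2\eta_A/b\}.$$
The first bound in (C.3) follows from $p^{-l}/b=1/p$ and $\sum_A\eta_A\le\sum_i\eta_i^2\le2pl^2\sigma^2$.

For the second bound, rank the edges by decreasing local count and charge each $A$ to its edge of largest rank. The edge of rank $i$ receives at most $\min\{\eta_{(i)},i^{l-1}\}$ charges, each with $\eta_A=\eta_{(i)}$. If $\eta_{(i)}\le b$, its contribution is at most $2^l\eta_{(i)}^2/p$. Otherwise it is at most $2^lp^{-l}\min\{\eta_{(i)},i^{l-1}\}$. The total is at most $2^l\sigma_\circ^2$. ∎

Let $\mathcal G$ be the $\sigma$-field generated by the pilots and $\tau$, and put
$$X=\sum_i(\omega_i'/s-1)u_i .$$
Then $\tilde C_*-C=X$ and $\tilde C_\circ-C=X+(\check C_R-C_R)$. Given $\mathcal G$, the two terms are centered, with variances $v^2$ and $q_s^lC_R$ by (A.1). They are conditionally independent, since the first uses only edges outside $R$ and the second only edges in $R$. So both estimators are unbiased, and
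$$\operatorname{var}\tilde C_*=Ev^2,\qquad \operatorname{var}\tilde C_\circ=Ev^2+q_s^l\,EC_R .$$
For small $\gamma$, (C.2) and (C.3) bound both variances by $(1+\varepsilon)\sigma^2$. By (C.1), $Ev^2\le K\sigma_*^2$. Together with (C.3), this gives the bound $K\sigma_\bullet^2$. ∎

## Appendix D. Proof of Theorem 3.4

Choose $\varepsilon_0>0$ such that
$$(1+\varepsilon_0)^2z+(2l+1)\varepsilon_0\le(1+\varepsilon)z .$$
Next choose $\theta\in(0,1)$ such that
$$\alpha'+8\theta\le\alpha,\qquad\text{where }\alpha'=2\big\{1-\Phi\big((1+\varepsilon_0)\sqrt{1-\theta}\,z\big)\big\}.$$
Then use (C.2) and (C.3) to choose $\gamma$ such that, for all streams,
$$Ev^2\le(1+\varepsilon_0)^2\sigma^2,\qquad 2q_s^l\,EC_R/\theta\le\varepsilon_0^2\sigma^2. \tag{D.1}$$
The constant $K_0$ is chosen last.

*Step 1: a conditional bound.* Put $\Lambda=s^{-3}\sum_iu_i^4$. Given $\mathcal G$, the variable $\hat v^2$ has mean $v^2$ and variance $q_s^3\sum_iu_i^4\le\Lambda$. The absolute third moments of the summands of $X$ add up to at most
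$$s^{-2}\sum_iu_i^3\le\Big(s^{-1}\sum_iu_i^2\Big)^{1/2}\Lambda^{1/2}\le v\sqrt{2\Lambda}.$$
The Berry–Esseen theorem for independent summands holds with constant less than 1 [15]. So, when $v>0$, the conditional distribution function of $X/v$ is uniformly within $\sqrt{2\Lambda}/v^2$ of $\Phi$.

Suppose first that $v^4>\Lambda/\theta^3$. Then this distance is at most $2\theta$, and Chebyshev's inequality gives $P(\hat v^2<(1-\theta)v^2\mid\mathcal G)\le\theta$. Therefore
$$P\big(|X|>(1+\varepsilon_0)z\hat v\mid\mathcal G\big)\le\alpha'+5\theta .$$
Suppose instead that $v^4\le\Lambda/\theta^3$. Then Chebyshev's inequality gives $P(|X|>\theta^{-5/4}\Lambda^{1/4}\mid\mathcal G)\le\theta$. Combining the cases, with probability at least $1-\alpha'-5\theta$,
$$|X|\le(1+\varepsilon_0)z\hat v+\theta^{-5/4}\Lambda^{1/4}. \tag{D.2}$$

*Step 2: an observable bound on the remainder.* By (C.1),
$$E\Lambda\le Kp^{-3}b^2\sum_i\min\{\eta_i,b\}^2=Kp^{-2l}\sigma_*^2 .$$
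By Markov's inequality, with probability at least $1-\theta$,
$$\theta^{-5/4}\Lambda^{1/4}\le K(p^{-l}\sigma_*)^{1/2}\le\tfrac12\varepsilon_0\sigma_*+Kp^{-l}. \tag{D.3}$$
The estimator $\hat\sigma_*^2$ has mean $\sigma_*^2$. Its variance is at most $p^{-3}\sum_i\min\{\eta_i,b\}^4\le p^{-2l}\sigma_*^2$. So, with probability at least $1-\theta$, we have $\sigma_*^2\le\hat\sigma_*^2+\theta^{-1/2}p^{-l}\sigma_*$, which implies
$$\sigma_*\le2\hat\sigma_*+\theta^{-1/2}p^{-l}. \tag{D.4}$$

*Step 3: coverage.* For $K_0$ large enough, (D.2)–(D.4) imply $|X|\le W_*$. This holds with probability at least $1-\alpha'-7\theta$, so $I_*$ is honest.

Put $D=|\check C_R-C_R|$ and $\lambda=q_s^l/\theta$. With probability at least $1-\theta$,
$$D^2\le\lambda C_R\le\lambda(\check C_R^++D),$$
and then $D\le(\lambda\check C_R^+)^{1/2}+\lambda=W_\circ-W_*$. So $I_\circ$ is honest as well.

*Step 4: length.* By Jensen's inequality,
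$$EW_*\le(1+\varepsilon_0)z(Ev^2)^{1/2}+\varepsilon_0\sigma_*+K_0p^{-l}.$$
Also $E\check C_R^+\le EC_R+(q_s^lEC_R)^{1/2}\le2EC_R+q_s^l$, so
$$E(W_\circ-W_*)\le(2q_s^l\,EC_R/\theta)^{1/2}+Kp^{-l}.$$
Now (D.1), the inequality $\sigma_*\le2l\sigma$ and the choice of $\varepsilon_0$ give $EW_\bullet\le(1+\varepsilon)z\sigma+Kp^{-l}$. Using (C.1) and (C.3) instead gives $EW_\bullet\le K\sigma_\bullet+Kp^{-l}$. ∎

## Appendix E. Proof of Theorem 3.5

All streams in this proof have timestamps $t_i=i\delta/(2m)$. A burst of order $d$ can therefore be placed on any set of $ld$ indices. Its vertex names are determined by that set. Every edge outside the bursts is isolated, with vertex names determined by its index.

### E.1. Part 1 for plain counts

Let $\mathcal D$ be the set of powers of two in $[1,1/p]$. Put $\lambda_1=1$ and $\lambda_d=(ld)^{l-1}$ for $d\ge2$. For each $i$ with $a_i\ge1$, let $d(i)$ be the largest $d\in\mathcal D$ with $\lambda_d\le a_i$. By maximality, $\min\{a_i,b\}\le(2l\,d(i))^{l-1}$. Define
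$$m_d=|\{i:d(i)=d\}|,\qquad n_d=\Big\lfloor\frac{m_d}{3ld}\Big\rfloor,\qquad S^2=\frac1p\sum_{d\in\mathcal D}n_dd^{2l-1}.$$
Then
$$\sigma_*(a)^2\le\frac Kp\sum_{d\in\mathcal D}(n_d+1)d^{2l-1}\le K(S^2+p^{-2l}). \tag{E.1}$$
We may assume $S\ge K_1p^{-l}$ for a large constant $K_1\ge1$, since otherwise the claim is trivial. For a small constant $c_0\in(0,1)$, put
$$\Delta_d=\Big\lfloor\frac{c_0n_dd^{l-1}}{pS}\Big\rfloor\le n_d .$$

*Two priors.* Partition $[m]$ uniformly at random into cells: $3n_d$ cells of size $ld$ for each $d\in\mathcal D$, and singletons. Under prior 0, declare a uniformly chosen set of $n_d$ cells of size $ld$ active, independently for each $d$. Under prior 1, declare $n_d+\Delta_d$ of them active. Place a burst of order $d$ on each active cell of size $ld$.

At most $m_d$ edges lie in bursts of order $d$, and their local counts are at most $\lambda_d$. So every resulting stream belongs to $\mathcal T_*(a)$. The count is constant under each prior, and the two values differ by
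$$G=\sum_d\Delta_dc_d\ge c_0S-\sum_{d\in\mathcal D}d^l\ge c_0S-2p^{-l}. \tag{E.2}$$

*Distance between the data.* Reveal, in addition to $\omega$, every cell that contains a sampled edge and whether it is active. This determines the original data. Given the partition and $\omega$, the probability of the revealed statuses depends only on the numbers of revealed active and inactive cells of each size. These numbers are therefore sufficient for the two priors.

Under either prior they are independent binomial variables. For cells of size $ld$, the success probability $\pi_d=1-(1-p)^{ld}$ satisfies $\pi_d\le ldp$ and $1-\pi_d\ge4^{-l}$.

Let $h(P,Q)^2=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The metric $h$ bounds the total variation distance. Its square is subadditive over products and is at most the $\chi^2$ divergence. The likelihood ratio of $\mathrm{Bin}(n,\pi)$ to $\mathrm{Bin}(n+1,\pi)$ at $x$ is $(n+1-x)/((n+1)(1-\pi))$, so their $\chi^2$ divergence is $\pi/((n+1)(1-\pi))$. By the triangle inequality, for $n\ge1$,
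$$h\big(\mathrm{Bin}(n,\pi),\mathrm{Bin}(n+\Delta,\pi)\big)^2\le\frac{\Delta^2\pi}{n(1-\pi)} .$$
Both priors have at least $n_d$ active and $n_d$ inactive cells of size $ld$. The total variation distance $\mathrm{TV}$ between the two laws of the data thus satisfies
$$\mathrm{TV}^2\le2l4^lp\sum_{d:\,n_d\ge1}\frac{\Delta_d^2\,d}{n_d}\le2l4^lc_0^2 .$$
Choose $c_0$ so that $\mathrm{TV}\le(1-2\alpha)/4$.

Under prior 0, the interval contains both values of the count with probability at least $1-2\alpha-\mathrm{TV}$. Hence $E|I|\ge(1-2\alpha)G/2$. With (E.1) and (E.2), this proves the bound for intervals.

### E.2. Part 1 for marked counts

Marking every instance shows that the bound of E.1 also holds on $\mathcal T_\circ(a)$. It remains to treat the second term of $\sigma_\circ(a)^2$, which is $p^{-l}Q$ with
$$Q=\sum_{i:\,a_i>b}\min\{a_i,i^{l-1}\}.$$

Let $d=\lfloor1/p\rfloor$. Call $j$ admissible if $2ld\le2^j\le m$ and $a_{2^j}>b$. For such $j$, put
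$$g_j=\Big\lfloor\frac{2^{j-1}}{ld}\Big\rfloor\ge1,\qquad D_j=\min\Big\{g_j^{l-1},\ \Big\lfloor\frac{a_{2^j}}{d^{l-1}}\Big\rfloor\Big\}\ge1 .$$
Place a burst of order $g_jd$ on indices in $(2^{j-1},2^j]$. Divide each of its parts into $g_j$ groups of size $d$, indexed by $\mathbb Z_{g_j}$.

A *box* is the set of $d^l$ transversals determined by one group from each part. Boxes are indexed by $\mathbb Z_{g_j}^l$. Translation by $(1,\dots,1)$ splits them into $g_j^{l-1}$ orbits, and each orbit uses every group exactly once. Keep $D_j$ orbits. The total number of kept boxes is $N=\sum_jg_jD_j$.

An edge $i$ of this burst lies in $D_jd^{l-1}\le a_{2^j}\le a_i$ transversals of kept boxes. So marking any union of kept boxes gives a member of $\mathcal T_\circ(a)$.

For admissible $j$, the terms of $Q$ with $2^j\le i<2^{j+1}$ total at most
$$2^{j+l-1}\min\{a_{2^j},2^{j(l-1)}\}\le Kg_jD_jd^l .$$
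All remaining terms have $i<4ld$ and total at most $(4ld)^l$. Therefore
$$p^{-l}Q\le K(N+1)p^{-2l}. \tag{E.3}$$
We may assume that $N$ exceeds a large constant.

Mark each kept box in full, independently with probability $1/2$. Let $U$ be the number of kept boxes that involve no sampled edge. Then $EU\ge4^{-l}N$. A box at level $j$ shares edges with at most $lD_j$ kept boxes, and $D_j^{l/(l-1)}\le g_jD_j\le N$. Thus $\operatorname{var}U\le lN^{2-1/l}$, and $P(U<4^{-l}N/2)\le1/4$ for large $N$.

Condition on $\omega$, on the marks of the boxes that involve a sampled edge, and on any auxiliary randomness. The interval is then fixed, while $C$ is a constant plus $d^l$ times a $\mathrm{Bin}(U,1/2)$ variable. Each atom of that binomial law is at most $U^{-1/2}$. Hence
$$\tfrac12\le P(C\in I)\le\tfrac14+KN^{-1/2}\big(1+d^{-l}E|I|\big).$$
So $E|I|\ge(c\sqrt N-1)d^l$. Together with (E.3) and E.1, this proves the bound with $\sigma_\circ(a)$.

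Finally, suppose an estimator $\bar C$ has root mean squared error at most $x$ on $\mathcal T_\bullet(a)$. Then $\bar C\pm2x$ has coverage at least $3/4$ there. This gives the statement for estimators in both cases.

### E.3. Part 2

Let $T^0\in\mathcal T_\bullet(a)$ consist of $m$ isolated edges, and put $d=\lfloor(1-2\alpha)/(2lp)\rfloor$. If $d\ge1$, form a second stream by placing a burst of order $d$ on a uniformly random set of $ld$ indices, with all instances marked.

The two data sets coincide unless one of these indices is sampled. That has probability at most $ldp\le(1-2\alpha)/2$. So on $T^0$, an honest interval contains both $0$ and $c_d$ with probability at least $(1-2\alpha)/2$.

It follows that $1+E|I|\ge cp^{-l}$ on $T^0$. This also holds when $d=0$, since $p^{-l}$ is then bounded. A suitable convex combination of this inequality and part 1 proves part 2.

### E.4. Part 3

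The argument of E.3 applies to an adaptive procedure. Run it on $T^0$. The at most $pm$ indices that it chooses meet the random burst with probability at most $ldp$, and otherwise the two runs coincide.

For part 1, consider first a procedure with at most $n=\lfloor pm/(4l)\rfloor$ queries, where $p\le1/2$. Use the priors of E.1, and answer each query by revealing its cell and that cell's status. We may assume that the procedure never queries a revealed cell.

Given the past, the unrevealed cells are arranged uniformly on the unrevealed indices. So the next cell is drawn with probability proportional to its size, and its other indices are uniform among those remaining. The transcript can therefore be simulated, without knowing the prior, from the sizes and statuses of the first $n$ cells in size-biased order.

Bernoulli sampling reveals an initial segment of such an order. To see this, give the indices independent uniform labels in $[0,1]$, sample those with label at most $p$, and order the cells by their smallest label.

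The number $Y$ of revealed cells is a sum of independent indicators. Cells have size at most $l/p$, and $1-e^{-x}\ge x/(2l)$ on $[0,l]$, so $EY\ge pm/(2l)$. By Chebyshev's inequality, $P(Y<n)\le8l/(pm)$. Moreover $S^2\le mp^{-(2l-1)}$, so $pm\ge K_1^2$.

The two laws of the adaptive transcript are therefore within $\mathrm{TV}+16l/K_1^2$ in total variation. For large $K_1$ this is at most $(1-2\alpha)/2$, and the conclusion of E.1 follows.

For a budget of $pm$ queries, apply this result at rate $4lp\le1/2$. This changes $\sigma_*(a)$ and $p^{-l}$ only by factors depending on $l$. ∎

## References

[1] R. R. Bahadur and L. J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, *Ann. Math. Statist.* 27 (1956).

[2] B. B. Bhattacharya, S. Das and S. Mukherjee, Motif estimation via subgraph sampling: the fourth-moment phenomenon, *Ann. Statist.* 50 (2022).

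[3] D. Chakrabarty, C. LaPorte and C. Seshadhri, Sublinear algorithms for estimating the number of hyperedges in arbitrary hypergraphs, arXiv:2608.20559 (2026).

[4] Y. S. Chow, A martingale inequality and the law of large numbers, *Proc. Amer. Math. Soc.* 11 (1960).

[5] T. Eden, A. Levi, D. Ron and C. Seshadhri, Approximately counting triangles in sublinear time, *SIAM J. Comput.* 46 (2017).

[6] T. Eden, R. Rubinfeld and A. Vasilyan, Testable algorithms for approximately counting edges and triangles in sublinear time and space, arXiv:2509.20351 (2025).

[7] U. Feige, On sums of independent random variables with unbounded variance and estimating the average degree in a graph, *SIAM J. Comput.* 35 (2006).

[8] O. Frank, Estimation of graph totals, *Scand. J. Statist.* 4 (1977).

[9] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995).

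[10] O. Goldreich and D. Ron, Approximating average parameters of graphs, *Random Structures Algorithms* 32 (2008).

[11] J. M. Klusowski and Y. Wu, Counting motifs with graph sampling, *Conference on Learning Theory* (2018), arXiv:1802.07773.

[12] P. Liu, A. Benson and M. Charikar, A sampling framework for counting temporal motifs, arXiv:1810.00980 (2018).

[13] A. Paranjape, A. R. Benson and J. Leskovec, Motifs in temporal networks, *ACM International Conference on Web Search and Data Mining* (2017).

[14] I. Sarpe and F. Vandin, PRESTO: simple and scalable sampling techniques for the rigorous approximation of temporal motif counts, *SIAM International Conference on Data Mining* (2021).

[15] I. G. Shevtsova, An improvement of convergence rate estimates in the Lyapunov theorem, *Dokl. Math.* 82 (2010).

[16] J. Tětek and M. Thorup, Edge sampling and graph parameter estimation via vertex neighborhood accesses, arXiv:2107.03821 (2021).

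[17] J. Wang, Y. Wang, W. Jiang, Y. Li and K.-L. Tan, Efficient sampling algorithms for approximate temporal motif counting, *ACM International Conference on Information and Knowledge Management* (2020); extended version, arXiv:2211.12101.

[18] X. Zhu and E. D. Kolaczyk, Quantifying uncertainty for temporal motif estimation in graph streams under sampling, arXiv:2202.10513 (2022).
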